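# Proper estimators for spherical Gaussian mixtures in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Someone who fits a mixture of $k$ Gaussians usually wants $k$ Gaussians back. For high-dimensional spherical mixtures, the known estimators that meet this requirement take time exponential in $k$. We give one that takes quasi-polynomial time.

For any mixture of $k$ spherical Gaussians in $d$ dimensions with a common unknown variance, the estimator returns a mixture of at most $k$ spherical Gaussians within $\ell_1$ distance $\epsilon$. It uses $O(k^2d/\epsilon^4)+(k/\epsilon)^{O(\log k)}$ samples and runs in time $\mathrm{poly}(d)\,(k/\epsilon)^{O(\log k)}$. The means and weights are arbitrary. In high dimensions the variances can be arbitrary too. In every fixed dimension we obtain a polynomial-time proper estimator, even for an unknown common covariance.

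The main tool is an Eckart–Young theorem for Gaussian location mixtures. Up to polynomial losses, the distance from such a mixture to the set of $k$-component mixtures is the eigenvalue tail of a kernel matrix. A corresponding $k$-component mixture can be computed in polynomial time.

## 1 Introduction

### 1.1 Background

Measurements collected from a population often come from several subpopulations, such as speakers, topics, or cell types. A Gaussian mixture summarizes such data by one center and one weight for each subpopulation. Much of its value lies in the small size of this summary.

When the components overlap, estimating them individually can require a number of samples exponential in $k$ [18]. Estimating the density does not. In *proper learning* we receive samples from a $k$-component mixture $f$, and must return a mixture of the same type, with at most $k$ components, within $\ell_1$ distance $\epsilon$ of $f$. An *improper* estimator may return any distribution.

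### 1.2 Time complexity

For spherical mixtures the statistical question is settled up to logarithms: $\widetilde\Theta(kd/\epsilon^2)$ samples are necessary and sufficient [1, 2]. Computation is harder. The $k$-component mixtures form a nonconvex set, and the known proper estimators search over $k$-tuples of candidate means. Even with a short list of candidates, this search is exponential in $k$. We show that it can be replaced by linear algebra.

### 1.3 Previous and new results

#### 1.3.1 $d$-dimensional Gaussian mixtures

Feldman, Servedio, and O'Donnell [9] gave a proper estimator with running time $d^{O(k^3)}$, for bounded parameters and fixed accuracy. Acharya, Jafarpour, Orlitsky, and Suresh [1], whose formulation we follow, reduced the number of samples to $\widetilde O(k^9d/\epsilon^4)$ and the time to $\mathrm{poly}(d)(k/\epsilon)^{O(k^2)}$. He and Cheng [11] recently attained the optimal rate for fixed $k$ and bounded means, again by exhaustive search.

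Progress in the dependence on $k$ has come from giving up properness. Diakonikolas and Kane [7] obtained quasi-polynomial time with far more than $k$ components. Building on [17], they later obtained polynomial time for means in a ball of radius $O(\sqrt{\log k})$ [8]. Tuan and Hiep [20] removed that restriction. The last two estimators return samplers rather than Gaussian mixtures.

| Estimator | Output | Time, apart from $\mathrm{poly}(d)$ |
|---|---|---|
| [1] | $k$ Gaussians | $(k/\epsilon)^{O(k^2)}$ |
| [7] | many more than $k$ Gaussians | $(k/\epsilon)^{O(\log^2k)}$ |
| [20] | a sampler | $\mathrm{poly}(k/\epsilon)$ |
| Theorem 8 | $k$ Gaussians | $(k/\epsilon)^{O(\log k)}$ |

To our knowledge, Theorem 8 gives the first proper estimator for this class whose time is subexponential in $k$. It also trades samples for time. For every fixed $\gamma>0$, polynomially many samples suffice for time $\mathrm{poly}(d)(k/\epsilon)^{O(k^\gamma)}$. Theorem 9 allows a different variance for each component when $d\ge \mathrm{poly}(k/\epsilon)$.

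#### 1.3.2 Low-dimensional Gaussian mixtures

On the line, with a common variance, Gauss quadrature turns moments into $k$ components [16, 22]. For arbitrary variances on the line, [15] gives a proper estimator with time exponential in $k$, and [14] returns $\widetilde O(k)$ components in polynomial time. In fixed dimension, [4] returns $k\cdot\mathrm{poly}(1/\epsilon)$ axis-aligned components. Corollary 10 returns at most $k$ components in time $\mathrm{poly}(k/\epsilon)$, in every fixed dimension and for any unknown common covariance.

### 1.4 The approach and technical contributions

We first fit a mixture $g$ with many components, and then remove all but $k$ of them. Our main contribution, Theorem 5, shows that the second step takes polynomial time and loses only polynomially in accuracy. It applies to any accurate fit by Gaussians with the correct common covariance. Such an estimator, for example that of [7], can therefore be made proper by running it at polynomially higher accuracy.

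The components of $g$ need not be close to the true components. We show, however, that in a suitable feature space almost all of them are close to the *linear span* of the true components. This span has dimension at most $k$. By Carathéodory's theorem, a nonnegative combination of vectors in a $k$-dimensional space needs only $k$ terms.

Rank conditions of this kind are classical for exact moments [5, 16]. Kernel eigenvectors were combined with Carathéodory's theorem for quadrature in [10], and [14] applies Carathéodory's theorem to Taylor coefficients of univariate Gaussians. What we add are two inequalities, Lemmas 3 and 4. They connect the kernel to $\ell_1$ distance with only polynomial dependence on $k$ and $d$, and with no dependence on the size of $g$ or the range of its means.

To construct $g$, we follow the plan of [7] and list candidate means using a subspace of tensors. A short random walk replaces the covering argument of [7] and improves its exponent from $\log^2k$ to $\log k$.

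The constants in our exponents are large, and we do not claim that the estimators are practical. The sample bounds are linear in $d$ but are not optimal in $k$ and $\epsilon$.

Section 2 gives notation and two selection lemmas. Section 3 presents the reduction. Sections 4 and 5 apply it in high and in fixed dimension. Proofs not given in the text are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Let $D(f,g)=\|f-g\|_1$. We write $\phi_\mu$ for the density of $N(\mu,I)$, and $f_G=\int\phi_\mu\,dG(\mu)$ for a finitely supported probability measure $G$. Euclidean, Frobenius, and $L^2$ norms are written $|\cdot|$, and the operator norm is $\|\cdot\|$. The orthogonal projection onto $W$ is $P_W$.

Throughout, $k\ge2$ and $\epsilon\le1/2$. The letters $c$ and $C$ denote positive absolute constants whose values may change. Time is counted in operations on real numbers. Elementary functions and Gaussian sampling have unit cost, and eigendecomposition has cubic cost.

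### 2.2 Views

Let $X\sim N(\mu,\sigma^2I)$, and let $Z_1,\dots,Z_q\sim N(0,\sigma^2I)$ be independent of $X$ and of each other, with average $\bar Z$. Computing covariances shows that

$$Y_j=X+\sqrt q\,(Z_j-\bar Z),\qquad 1\le j\le q, \tag{1}$$

are independent $N(\mu,q\sigma^2I)$ variables. We call them *views* of $X$. One sample from a mixture thus yields several noisier samples from the same component. This device is known as data fission [12], and is applied to mixtures in [20].

### 2.3 Selection from a pool of distributions

To choose one distribution from a pool we use the Scheffé tournament.

**Lemma 1** ([6]; see also [1]). *Consider $N$ densities that can be evaluated and sampled, one of which is within $\epsilon$ of $f$. Using $O(\epsilon^{-2}\log 2N)$ samples from $f$, and $\mathrm{poly}(N/\epsilon)$ evaluations and draws from the pool, one can select a density within $O(\epsilon)$ of $f$ with probability $0.99$.*

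To fit a mixture of the pool we use a greedy procedure in the spirit of [13].

**Lemma 2** (Appendix B). *Consider $N$ positive densities, and suppose that a mixture of at most $k$ of them is within $\eta\le1/2$ of $f$. The algorithm FIT uses $S=\mathrm{poly}(k,1/\eta,\log N)$ samples and $\mathrm{poly}(N,S)$ operations and evaluations. With probability $0.99$ it returns a mixture of the $N$ densities within $9\sqrt\eta$ of $f$.*

## 3 Reducing the number of components

### 3.1 Description of REDUCE

We are given $g=\sum_{j=1}^Kp_j\phi_{b_j}$ in $\mathbb R^d$, with $K>k$ and all $p_j>0$. Define

$$\mathrm{opt}_k(g)=\inf\{D(g,f_G):G\text{ has at most }k\text{ atoms}\}.$$

To each $b\in\mathbb R^d$ associate the unit vector $\psi_b=\sqrt{\phi_{b/5}}$ in $L^2(\mathbb R^d)$. Completing the square gives

$$\langle\psi_a,\psi_b\rangle=e^{-|a-b|^2/200},\qquad \psi_a\psi_b=\langle\psi_a,\psi_b\rangle\,\phi_{(a+b)/10}. \tag{2}$$

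The algorithm performs principal component analysis on these vectors and then applies Carathéodory's theorem.

> **Algorithm REDUCE**
>
> **Input:** $g$ and $k$.
>
> 1. **Kernel matrix.** Let $M_{jl}=\sqrt{p_jp_l}\,e^{-|b_j-b_l|^2/200}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$. Set $\tau=\sum_{i>k}\lambda_i$.
> 2. **Projection.** Let $y_j=\bigl(\sqrt{\lambda_i/p_j}\;u_i(j)\bigr)_{i\le k}\in\mathbb R^k$. Delete every $j$ with $1-|y_j|^2>\sqrt\tau$.
> 3. **Elimination.** While more than $k$ weights are positive, find $z\neq0$ supported on them with $\sum_jz_jy_j=0$ and $\sum_jz_j\ge0$. Subtract from $p$ the largest multiple of $z$ that keeps $p$ nonnegative.
> 4. **Output.** Normalize the weights and return the mixture. If no weight remains, return $\phi_{b_1}$.

In Step 3, $z$ exists because more than $k$ vectors in $\mathbb R^k$ are linearly dependent. It has a positive entry, so each iteration removes a component. The step preserves $\sum_jp_jy_j$ and does not increase $\sum_jp_j$.

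### 3.2 Sketch of correctness

**Closeness implies low rank.** Suppose that a bounded statistic of one view has mean $h(b)$ under the component centered at $b$. With two views we can estimate the average of $h(b)^2$. Hence, if $h$ nearly vanishes at the true means, it must be small at most means of any accurate fit. Applying this observation one coordinate at a time gives the first inequality.

**Lemma 3** (Appendix C.1). *Let $G$ be supported on $\mu_1,\dots,\mu_k\in\mathbb R^d$, and let $W=\mathrm{span}\{\psi_{\mu_1},\dots,\psi_{\mu_k}\}$. If $D(f_G,f_H)\le\eta$, then*

$$\int\mathrm{dist}(\psi_b,W)^2\,dH(b)\le(kd)^C\eta^{1/40}.$$

**Linear relations carry over to densities.** The second inequality goes from the feature space back to $\ell_1$.

**Lemma 4** (Appendix C.2). *There is an absolute constant $\kappa\in(0,1)$ such that, for all $b_1,\dots,b_n\in\mathbb R^d$ and all real $\alpha_j$ with $\sum_j|\alpha_j|\le1$,*

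$$\Bigl\|\sum_j\alpha_j\phi_{b_j}\Bigr\|_1\le n\,\Bigl|\sum_j\alpha_j\psi_{b_j}\Bigr|^{\kappa}.$$

Together they show that $\tau$ and $\mathrm{opt}_k(g)$ are polynomially equivalent.

**Theorem 5.** *REDUCE runs in time $\mathrm{poly}(K,d)$ and returns a mixture $\hat g$ of at most $k$ of the components of $g$. Moreover,*

$$\mathrm{opt}_k(g)\le D(g,\hat g)\le Ck^2\tau^{\kappa/4}\qquad\text{and}\qquad\tau\le(kd)^C\,\mathrm{opt}_k(g)^{1/40}.$$

*In particular, $D(g,\hat g)\le(kd)^C\,\mathrm{opt}_k(g)^c$.*

*Proof.* The matrix $M$ has trace one and the same nonzero eigenvalues as the operator $\sum_jp_j\psi_{b_j}\psi_{b_j}^{\top}$. The vector $y_j$ gives the coordinates of the projection of $\psi_{b_j}$ onto the top $k$ eigenvectors of this operator. Thus

$$\tau=\sum_jp_j(1-|y_j|^2)=\min_{\dim W\le k}\sum_jp_j\,\mathrm{dist}(\psi_{b_j},W)^2.$$

Lemma 3 now gives the bound on $\tau$. By Markov's inequality, Step 2 deletes weight at most $\sqrt\tau$.

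Among the remaining $y_j$, choose a basis $y_{j_1},\dots,y_{j_r}$ of their span with the largest volume. This choice is used only in the analysis. By Cramer's rule, each remaining $y_j$ equals $\sum_i\alpha_{ji}y_{j_i}$ with $|\alpha_{ji}|\le1$. Each remaining $\psi_{b_j}$ is within $\tau^{1/4}$ of its projection, so

$$\Bigl|\psi_{b_j}-\sum_i\alpha_{ji}\psi_{b_{j_i}}\Bigr|\le(k+1)\tau^{1/4}.$$

Divide the coefficients by $k+1$ and apply Lemma 4. This gives

$$\Bigl\|\phi_{b_j}-\sum_i\alpha_{ji}\phi_{b_{j_i}}\Bigr\|_1\le(k+1)^2\tau^{\kappa/4}.$$

Step 3 preserves every sum $\sum_jp_j\alpha_{ji}$, and the total weight is at most one both before and after it. It therefore changes $\sum_jp_j\phi_{b_j}$ by at most $2(k+1)^2\tau^{\kappa/4}$ in $\ell_1$. Normalization at most doubles the distance to $g$. ∎

## 4 Mixtures in $d$ dimensions

### 4.1 Description of PROPER $k$-SPHERE

Let $f=\sum_{i=1}^kw_iN(\mu_i,\sigma^2I_d)$ with all parameters unknown. Fix an integer $1\le t\le\lceil\log_2k\rceil$, and let $\eta=(\epsilon/k)^{C_1}$ for a large constant $C_1$. Each step below uses fresh samples, except that all guesses $\hat\sigma$ share the same samples.

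> **Algorithm PROPER $k$-SPHERE**
>
> **Input:** samples from $f$, and $k,\epsilon,t$.
>
> 1. **Dimension reduction.** Let $U$ be the span of the top $\min(k,d)$ eigenvectors of $\sum_jX_jX_j^\top$. Project the samples used in Steps 2 and 3 onto $U$.
> 2. **Variance guesses.** Let $\Delta$ be the smallest distance among $k+1$ samples. Form a fine geometric grid in $[\Delta/(20\sqrt k),\,200k^2\Delta]$.
> 3. **Fit and reduce.** For each $\hat\sigma$ in the grid, divide the samples by $\hat\sigma$. List candidate means by Lemma 7, and run FIT followed by REDUCE. Multiply the resulting means by $\hat\sigma$, and give each component covariance $\hat\sigma^2I_d$.
> 4. **Selection.** Choose among the resulting mixtures by Lemma 1.

### 4.2 Sketch of correctness

**Dimension reduction.** Spectral projection goes back to [21]. The version below needs neither a bound on the means nor a preliminary clustering. The subspace does not change when the data are rescaled.

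**Lemma 6** (Appendix D.1). *Consider $\sum_{i\le k}w_iN(\mu_i,\sigma_i^2I_d)$ with all $\sigma_i\le1$, and let $0<\delta\le1$. Given $O(k^2d/\delta^4)$ samples, with probability $1-1/(100k)$ the subspace in Step 1 satisfies*

$$\sum_iw_i\min\{2,\mathrm{dist}(\mu_i,U)\}\le\delta.$$

**Candidate means.** Call a component *heavy* if $w_i\ge\eta/k$. From views we estimate a $k$-dimensional space that nearly contains a tensor power of each heavy mean. Contracting a random tensor in this space with random vectors has a small but sufficient chance of giving a direction toward a given mean. Related rounding methods appear in [3]. We take many short steps in such directions.

**Lemma 7** (Appendix D.2). *Consider $\sum_{i\le k}w_iN(\mu_i,\sigma_i^2I_m)$ with $m\le k$ and all $\sigma_i^2\le2$, and suppose that each sample can be split into $4t$ views. With $(k/\eta)^{O(t)}$ samples and in time $(k/\eta)^{O(tk^{1/t})}$, one can compute a list that, with probability $1-1/(100k)$, has a point within $\eta$ of every heavy mean.*

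**Fit and reduce.** FIT turns the list into a large mixture within $O(\sqrt\eta)$ of the projected distribution. The dimension is now at most $k$, so REDUCE adds an error of only $k^C\eta^c$. This yields the main result.

**Theorem 8** (Appendix D.3). *Let $f$ be any mixture of $k$ spherical Gaussians in $\mathbb R^d$ with a common unknown variance, and let $1\le t\le\lceil\log_2k\rceil$. With probability $0.9$, PROPER $k$-SPHERE returns a mixture $\hat f$ of at most $k$ spherical Gaussians with a common variance such that $D(f,\hat f)=O(\epsilon)$. It uses*

$$O(k^2d/\epsilon^4)+(k/\epsilon)^{O(t)}\ \text{ samples}\qquad\text{and}\qquad\mathrm{poly}(d)\,(k/\epsilon)^{O(tk^{1/t})}\ \text{ time}.$$

*For $t=\lceil\log_2k\rceil$ the time is $\mathrm{poly}(d)(k/\epsilon)^{O(\log k)}$.*

### 4.3 Different variances

If the variances differ, we do not know how much noise to add in (1). In high dimensions the sample itself supplies that noise, through its coordinates orthogonal to the means. The norm of those coordinates also behaves like one more Gaussian coordinate, which lets us apply REDUCE unchanged.

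**Theorem 9** (Appendix E). *There is a constant $C_2$ such that the following holds for $d\ge(k/\epsilon)^{C_2}$. Given samples from any $f=\sum_{i\le k}w_iN(\mu_i,\sigma_i^2I_d)$, one can find, with probability $0.9$, a mixture of at most $k$ spherical Gaussians within $\epsilon$ of $f$. This takes $d\,(k/\epsilon)^{O(\log k)}$ samples and time $\mathrm{poly}(d)(k/\epsilon)^{O(\log k)}$.*

## 5 Mixtures in a fixed dimension

When $d$ is fixed, a grid around the samples is already a list of polynomial size. We can also afford to guess the whole covariance matrix.

**Corollary 10.** *Fix $d$. Mixtures $\sum_{i\le k}w_iN(\mu_i,\Sigma)$ in $\mathbb R^d$, with arbitrary unknown weights, means, and positive definite $\Sigma$, can be properly learned to distance $O(\epsilon)$ with probability $0.9$, using $\mathrm{poly}(k/\epsilon)$ samples and time.*

*Proof.* Constants in this proof depend on $d$. Among $2kd$ samples, some $2d$ share a component. Choose them using the component labels only. Pair them, and let $A$ be the matrix whose columns are the $d$ differences divided by $\sqrt2$. Then $A=\Sigma^{1/2}\Gamma$ for a standard Gaussian matrix $\Gamma$, and $\Sigma=A(\Gamma^\top\Gamma)^{-1}A^\top$. With probability $0.99$, both $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are $O(1)$.

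Let $n=\mathrm{poly}(k/\epsilon)$ be the number of samples used for listing and fitting below. Enumerate all ordered $2d$-tuples of the initial samples, and a fine grid of positive definite values for $(\Gamma^\top\Gamma)^{-1}$. This gives polynomially many guesses $\hat\Sigma$. By (3) in Appendix A, one of them changes each component by at most $\epsilon/(100n)$ in $\ell_1$. At a cost of $0.01$ in probability, we may treat this guess as exact for the $n$ samples.

Whiten by $\hat\Sigma$ and draw $O((k/\eta)\log k)$ samples. With probability $0.99$, each heavy mean is within $\sqrt{2d}$ of one of them. An $\eta$-net of the balls of this radius around the samples has polynomial size, and some mixture of $k$ Gaussians centered on the net is within $3\eta$ of the whitened distribution. Apply Lemma 2 and Theorem 5, undo the whitening, and select among the guesses by Lemma 1. ∎

## A Useful tools

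Pinsker's inequality gives the standard bounds

$$D(\phi_a,\phi_b)\le|a-b|,\qquad D\bigl(N(\mu,\Sigma),N(\mu,\Sigma')\bigr)=O\bigl(|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I|\bigr). \tag{3}$$

The next bound also appears in [20, Proposition 2.1].

**Lemma 11.** *Let $Y\sim N(\mu,vI)$ and $|a-\mu|\le r$. For every $b$,*

$$\Pr\bigl(|Y-b|\le|Y-a|\bigr)\le\exp\bigl(-(|b-\mu|-r)_+^2/(8v)\bigr).$$

*Proof.* Assume $|b-\mu|>r$. The event says that $2\langle Y-\mu,b-a\rangle\ge|b-\mu|^2-|a-\mu|^2$. Since $|b-a|\le|b-\mu|+|a-\mu|$, the component of $Y-\mu$ along $b-a$ is then at least $(|b-\mu|-r)/2$. Apply the Gaussian tail bound. ∎

**Lemma 12.** *Let $A\succeq0$ have rank at most $k$, and let $\hat A$ be symmetric with $\|\hat A-A-\lambda I\|\le\zeta$ for some real $\lambda$. Every unit vector $v$ orthogonal to the top $k$ eigenvectors of $\hat A$ satisfies $v^\top Av\le2\zeta$.*

*Proof.* By Weyl's inequality, $v^\top\hat Av\le\lambda+\zeta$. Also $v^\top\hat Av\ge v^\top Av+\lambda-\zeta$. ∎

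## B Fitting a mixture of candidate distributions

Let the pool be $q_1,\dots,q_N$. Set $B=2k/\eta$ and $\alpha=\eta/B$.

> **Algorithm FIT**
>
> Start with $h=h_0=\frac1N\sum_jq_j$. Repeat at most $1+\ln N/(\alpha\eta)$ times:
>
> 1. From fresh samples, estimate every $s_j=\mathbb E_f\min(q_j/h,B)$ to within $\eta$.
> 2. If the estimate of some $s_j$ exceeds $1+5\eta$, replace $h$ by $(h+\alpha q_j)/(1+\alpha)$. Otherwise stop.
>
> Return $h$.

*Proof of Lemma 2.* By Hoeffding's inequality, $\mathrm{poly}(k,1/\eta,\log N)$ samples make all the estimates accurate with probability $0.99$.

An update has $s_j\ge1+4\eta$. Since $\ln(1+x)\ge(1-\eta)x$ on $[0,\eta]$, it increases $\mathbb E_f\ln(h/h_0)$ by at least $\alpha(1-\eta)(1+4\eta)-\alpha\ge\alpha\eta$. This quantity starts at zero and never exceeds $\ln N$, because $h\le Nh_0$. The algorithm therefore stops in Step 2, with $s_j\le1+6\eta$ for all $j$.

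Take the promised mixture and delete its terms of weight below $\eta/k$. The result $g=\sum_jv_jq_j$ satisfies $\|f-g\|_1\le2\eta$ and $1-\eta\le\int g\le1$. Let $r=g/h$. Every nonzero $v_j$ has $v_jB\ge2$, so $\min(r,2)\le\sum_jv_j\min(q_j/h,B)$. Hence $\mathbb E_f\min(r,2)\le1+6\eta$, and $\int g\min(r,2)\le1+10\eta$.

For all $r\ge0$ we have $(1-r)_+^2\le r\min(r,2)-2r+1$. Therefore

$$\int h\,(1-r)_+^2\le1+10\eta-2(1-\eta)+1=12\eta.$$

By Cauchy–Schwarz, $\|h-g\|_1\le2\int(h-g)_+\le2\sqrt{12\eta}$. Thus $D(f,h)\le9\sqrt\eta$. ∎

## C Proofs for the reduction

### C.1 Proof of Lemma 3

We may assume $0<\eta\le(kd)^{-C_0}$ for a large constant $C_0$, since for larger $\eta$ the claim is trivial. Put

$$R=\sqrt{\ln(1/\eta)},\qquad r(b)=\min_i|b-\mu_i|,$$

and call $b$ *near* if $r(b)\le R$. Let $\psi_b^l\in L^2(\mathbb R^l)$ be the feature vector of the first $l$ coordinates of $b$, so that $\psi_b^l=\psi_b^{l-1}\otimes\psi_{b_l}$. Let $W_l=\mathrm{span}\{\psi^l_{\mu_i}\}$, with $\psi^0_b=1$ and $W_0=\mathbb R$.

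**Step 1: one direction.** We claim that every unit vector $e\in L^2(\mathbb R^l)$ orthogonal to $W_l$ satisfies

$$\int_{\rm near}\langle e,\psi_b^l\rangle^2\,dH(b)\le6k^2\eta^{1/4}. \tag{4}$$

Split $X\sim\phi_b$ into four views $Y_1,\dots,Y_4\sim N(b,4I)$. Let $a$ be the point among $\mu_1,\dots,\mu_k$ that is closest to $Y_1$. Let $T$ consist of the first $l$ coordinates of $(a+Y_2)/10+Z$, where $Z\sim N(0,0.96I)$ is independent. Given $a$, the law of $T$ is the $l$-dimensional marginal of $\phi_{(a+b)/10}$. Define

$$\xi=e(T)/\psi_a^l(T).$$

By (2), $\mathbb E_b[\xi\mid a]=\langle e,\psi_b^l\rangle/\langle\psi_a^l,\psi_b^l\rangle$, and the denominator lies in $(0,1]$. Therefore

$$|\mathbb E_b\xi|\ge|\langle e,\psi_b^l\rangle|,\qquad\mathbb E_{\mu_i}\xi=0\ \text{ for all }i.$$

Next we bound a moment of $\xi$. Under the density $(\psi_a^l)^2$, the function $e/\psi_a^l$ has second moment one. The law of $T$ is a shift of this density by a vector of length at most $|a-b|/10$. Its likelihood ratio thus has $L^4$ norm at most $e^{3|a-b|^2/200}$. Hölder's inequality gives

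$$\mathbb E_b\bigl[|\xi|^{3/2}\mid a\bigr]\le e^{3|a-b|^2/200}\le e^{|a-b|^2/64}.$$

Suppose $b$ is near. By Lemma 11 and the inequality $(x-R)_+^2\ge x^2/2-R^2$, a given $a$ is selected with probability at most $e^{R^2/32-|a-b|^2/64}$. Summing over $a$,

$$\mathbb E_b|\xi|^{3/2}\le V:=k\eta^{-1/32}.$$

Let $B=\eta^{-1/3}$, $\bar\xi=\xi\,\mathbb 1\{|\xi|\le B\}$, and $h(b)=\mathbb E_b\bar\xi$. For near $b$ we have $|h(b)-\mathbb E_b\xi|\le V/\sqrt B$. In particular, $h(\mu_i)^2\le V^2/B$.

Construct a second copy $\bar\xi'$ from $Y_3$, $Y_4$, and fresh noise. For every $b$, near or not, $h(b)^2=\mathbb E_b[\bar\xi\bar\xi']$. The product $\bar\xi\bar\xi'$ is a randomized function of $X$ bounded by $B^2$. Hence

$$\int h^2\,dH\le\int h^2\,dG+B^2\eta\le V^2/B+B^2\eta.$$

The left side of (4) is therefore at most $2\int h^2\,dH+2V^2/B\le6V^2\eta^{1/3}$, which proves (4).

**Step 2: all directions.** Let $E_l$ be the orthogonal complement of $W_l$ in $W_{l-1}\otimes L^2(\mathbb R)$. The projection of $\psi_b^l$ onto the latter space is $(P_{W_{l-1}}\psi_b^{l-1})\otimes\psi_{b_l}$. So

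$$|P_{W_{l-1}}\psi_b^{l-1}|^2=|P_{W_l}\psi_b^l|^2+|P_{E_l}\psi_b^l|^2.$$

Summing over $l$ gives $\mathrm{dist}(\psi_b,W)^2=\sum_{l=1}^d|P_{E_l}\psi_b^l|^2$.

Let $\theta=\eta^{1/12}$. For near $b$, the coordinate $b_l$ lies in a union of $k$ intervals of length $2R$. This set has a $\theta$-net $\mathcal N_l$ of size at most $2kR/\theta$. Define

$$F_l=P_{E_l}\bigl(W_{l-1}\otimes\mathrm{span}\{\psi_x:x\in\mathcal N_l\}\bigr).$$

This is a subspace of $E_l$ of dimension at most $2k^2R/\theta$. By (2), $|\psi_x-\psi_y|\le|x-y|$, so $P_{E_l}\psi_b^l$ is within $\theta$ of $F_l$. Thus $|P_{E_l}\psi_b^l|^2\le\theta^2+|P_{F_l}\psi_b^l|^2$. Apply (4) to an orthonormal basis of each $F_l$ to obtain

$$\int_{\rm near}\mathrm{dist}(\psi_b,W)^2\,dH\le\zeta:=13\,dk^4R\,\eta^{1/6}. \tag{5}$$

It remains to show that almost all of $H$ is near.

**Step 3: one shell.** We claim that

$$H\{b:R/2<r(b)\le R\}\le2\zeta+16k\eta^{1/32}. \tag{6}$$

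By (5), the atoms in this shell with $\mathrm{dist}(\psi_b,W)^2>1/2$ have mass at most $2\zeta$. Among the other atoms of the shell, choose a maximal set with pairwise distances at least $R/8$.

This set has fewer than $4k$ points. Otherwise take $4k$ of them. The pairwise inner products of their feature vectors are at most $e^{-R^2/12800}\le1/(4k)$, so their Gram matrix has norm less than $2$. Then $\sum|P_W\psi_b|^2<2k$, although each of the $4k$ terms is at least $1/2$.

For a chosen point $z$, let $S_z$ be the set of points strictly closer to $z$ than to every $\mu_i$. Lemma 11 gives $f_G(S_z)\le e^{-R^2/32}=\eta^{1/32}$. If $b$ is in the shell and $|b-z|\le R/8$, the same lemma gives $\phi_b(S_z)\ge1-ke^{-9R^2/512}\ge1/2$. Such atoms $b$ therefore have total mass at most $2f_H(S_z)\le4\eta^{1/32}$. Summing over $z$ proves (6).

**Step 4: all shells.** For $0<\lambda\le1$, the randomized map $X\mapsto\lambda X+N(0,(1-\lambda^2)I)$ sends $\phi_b$ to $\phi_{\lambda b}$, and it does not increase $\ell_1$ distance. Hence (6) also applies after both $G$ and $H$ are scaled by $2^{-j}$. So for every $j\ge1$, the right side of (6) bounds $H\{2^{j-1}R<r(b)\le2^jR\}$.

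Finally, let $S$ be the set of points farther than $\sqrt{d/\eta}$ from every $\mu_i$. By Markov's inequality, $f_G(S)\le\eta$, while $\phi_b(S)\ge1/2$ whenever $r(b)>2\sqrt{d/\eta}$. These atoms have mass at most $4\eta$. All other atoms that are not near lie in $O(\log(d/\eta))$ shells. Since $\mathrm{dist}(\psi_b,W)\le1$,

$$\int\mathrm{dist}(\psi_b,W)^2\,dH\le\zeta+O\bigl(\log(d/\eta)\bigr)\bigl(\zeta+k\eta^{1/32}\bigr)+4\eta\le(kd)^C\eta^{1/40}.\qquad∎$$

### C.2 Proof of Lemma 4

Define the entire function

$$\Phi(z)=\sum_{j,l}\alpha_j\alpha_l\,e^{-z|b_j-b_l|^2}.$$

It satisfies $|\Phi(z)|\le1$ for $\mathrm{Re}\,z\ge0$. With $s_0=1/200$, equation (2) gives $\Phi(s_0)=|\sum_j\alpha_j\psi_{b_j}|^2$.

For $s>0$, let $\chi_j^s=\sqrt{\phi_{2\sqrt s\,b_j}}$ and $A_s=\sum_j\alpha_j\chi_j^s(\chi_j^s)^\top$. Since $\langle\chi_j^s,\chi_l^s\rangle=e^{-s|b_j-b_l|^2/2}$, we have $\mathrm{tr}A_s^2=\Phi(s)$. The operator $A_s$ has rank at most $n$, so its trace norm is at most $\sqrt{n\Phi(s)}$. We use this bound twice. Both uses are instances of the contractivity of trace distance, familiar from quantum information.

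First, $\chi_j^{1/4}=\sqrt{\phi_{b_j}}$. Let $Q$ be multiplication by the sign of $\sum_j\alpha_j\phi_{b_j}$. Then

$$\Bigl\|\sum_j\alpha_j\phi_{b_j}\Bigr\|_1=\mathrm{tr}(QA_{1/4})\le\sqrt{n\Phi(1/4)}. \tag{7}$$

Second, let $0<s<s_0$. The vectors $\omega_j=\chi_j^s\otimes\chi_j^{s_0-s}$ have the same Gram matrix as the vectors $\chi_j^{s_0}$. Hence $A'=\sum_j\alpha_j\omega_j\omega_j^\top$ has the same trace norm as $A_{s_0}$, and

$$\Phi(s)=\mathrm{tr}\bigl((A_s\otimes I)A'\bigr)\le\|A_s\|\sqrt{n\Phi(s_0)}\le\sqrt{\Phi(s)}\sqrt{n\Phi(s_0)}.$$

Thus $0\le\Phi(s)\le n\Phi(s_0)$ on the segment $J=[s_0/2,s_0]$.

We now apply the two-constants theorem [19, Section 4.3]. It says that a function that is analytic and bounded by $1$ on the right half-plane, and bounded by $\delta$ on $J$, is bounded by $\delta^\kappa$ at the point $1/4$. Here $\kappa\in(0,1)$ is the harmonic measure of $J$, seen from $1/4$, in the half-plane with $J$ removed. It is an absolute constant. So $\Phi(1/4)\le(n\Phi(s_0))^\kappa$, and (7) completes the proof. ∎

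## D Proofs for $k$ spherical Gaussians

### D.1 Proof of Lemma 6

Assume $d>k$, since otherwise $U=\mathbb R^d$. Let $n=\lceil Ck^2d/\delta^4\rceil$. Let $n_i$ be the number of samples from component $i$, and $\bar X_i$ their average. Then

$$\sum_jX_jX_j^\top=\sum_in_i\bar X_i\bar X_i^\top+S.$$

Given the labels, $S$ is distributed as a sum of at most $n$ independent terms $\sigma^2zz^\top$, with $\sigma\le1$ and $z\sim N(0,I_d)$. Its conditional mean is a multiple $\lambda I$ of the identity. Bernstein's inequality on a $1/4$-net of the unit sphere gives $\|S-\lambda I\|=O(\sqrt{nd})$.

For every $i$ with $w_i\ge\delta/(4k)$, the Chernoff and chi-square bounds give $n_i\ge nw_i/2$ and $|\bar X_i-\mu_i|^2=O(d/n_i)$. As $d>k$, suitable constants make all these events hold together with probability $1-1/(100k)$.

Lemma 12 gives $n_i\,\mathrm{dist}(\bar X_i,U)^2=O(\sqrt{nd})$. For the components just considered, it follows that $w_i\,\mathrm{dist}(\mu_i,U)^2=O(\sqrt{d/n})$. By Cauchy–Schwarz they contribute $O(\sqrt k\,(d/n)^{1/4})\le\delta/2$ to the sum. The other components contribute at most $\delta/2$. ∎

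### D.2 Proof of Lemma 7

Let $s=2t$ and $\beta=40k^{1/(2s)}$. We first show how to extract a direction from a space of tensors.

**Lemma 13.** *Given $W\subseteq(\mathbb R^m)^{\otimes s}$ with $\dim W\le k$, one can draw in time $\mathrm{poly}(k,s,m^s)$ a random unit vector $u$ with the following property. For every unit vector $v$ with $\mathrm{dist}(v^{\otimes s},W)\le1/2$,*

$$\Pr\bigl(\langle u,v\rangle\ge1/(4\beta)\bigr)\ge e^{-O(s\beta^2)}.$$

*Proof.* Draw a standard Gaussian tensor $T_s$ in $W$. Regard a tensor $T_l$ of order $l$ as an $m^{l-1}\times m$ matrix, and set $T_{l-1}=T_lg_l$ for independent $g_l\sim N(0,I_m)$. Choose $l$ uniformly from $\{1,\dots,s\}$. Return the direction of $T_l^\top g$, where $g$ is a fresh standard Gaussian vector. If this vector is zero, return any unit vector.

Let $\rho_l=\langle T_l,v^{\otimes l}\rangle/|T_l|$. With probability at least $0.158-1/16>0.09$, both $\langle T_s,v^{\otimes s}\rangle\ge1/2$ and $|T_s|\le4\sqrt k$. In that case $\rho_s\ge1/(8\sqrt k)$.

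Call level $l$ *ready* if $|T_lv|\ge|T_l|/\beta>0$. Suppose that $\rho_l>0$ and level $l$ is not ready. Normalize so that $|T_l|=1$, and write $g_l=\gamma v+g^\perp$. With probability at least $e^{-\beta^2}$ we have $\gamma\in[\beta,2\beta]$. Independently, by Markov's inequality and symmetry, with probability at least $3/8$ we have

$$|T_lg^\perp|\le2\qquad\text{and}\qquad\langle T_lg^\perp,v^{\otimes(l-1)}\rangle\ge0.$$

On these events $|T_{l-1}|\le4$ and $\rho_{l-1}\ge\beta\rho_l/4$.

This cannot happen at all $s$ levels, since it would give $\rho_0\ge10^s/8>1$. So some level is ready with probability at least $0.09\,(3e^{-\beta^2}/8)^s$. We choose such a level with probability at least $1/s$. Given this choice, with probability at least $0.09$ both $\langle g,T_lv\rangle\ge|T_lv|$ and $|T_l^\top g|\le4|T_l|$. Then $\langle u,v\rangle\ge1/(4\beta)$. ∎

We now prove Lemma 7.

**Starting points.** Let $r_0=2\sqrt k$. A sample falls within $r_0$ of $\mu_i$ with probability at least $w_i/2$. Hence, with probability $1-1/(300k)$, a set of $O((k/\eta)\log k)$ samples has a point within $r_0$ of every heavy mean. Run the following procedure from each of these points, translating it to the origin. Call $i$ *relevant* if it is heavy and $|\mu_i|\le r_0$.

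**The subspace.** Split a fresh sample into $2s$ views. Let $\xi=\bigotimes_{j\le s}(1,Y_j)$, and define $\xi'$ in the same way from the other views. Write $\mathbb E_i$ for expectation under component $i$. For relevant $i$,

$$\mathbb E_i\xi=(1,\mu_i)^{\otimes s},\qquad\mathbb E_i|\xi|^2\le V:=(1+4k+4sk)^s.$$

Let $\theta=\frac12\bigl(\eta/(2+4r_0)\bigr)^s$. Put $\bar\xi=\xi\,\mathbb 1\{|\xi|\le2V/\theta\}$, define $\bar\xi'$ likewise, and let $x_i=\mathbb E_i\bar\xi$. For relevant $i$ we have $|x_i-\mathbb E_i\xi|\le\theta/2$.

The matrix $\mathbb E[\bar\xi\bar\xi'^\top]=\sum_{i\le k}w_ix_ix_i^\top$ is positive semidefinite and has rank at most $k$. By Hoeffding's inequality, a symmetrized average over $(k/\eta)^{O(t)}$ samples estimates it to operator norm $\eta\theta^2/(8k)$. This holds for all starting points with probability $1-1/(300k)$. Let $W$ be the span of the top $k$ eigenvectors of the estimate, or the whole space if its dimension is smaller. By Lemma 12,

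$$\mathrm{dist}\bigl((1,\mu_i)^{\otimes s},W\bigr)\le\theta\quad\text{for all relevant }i.$$

For $a\in\mathbb R^m$, let $L_a(z,x)=x-za$ and $W_a=L_a^{\otimes s}W$. If $i$ is relevant and $|a-\mu_i|\le r_0$, then $\|L_a\|\le1+2r_0$, and therefore

$$\mathrm{dist}\bigl((\mu_i-a)^{\otimes s},W_a\bigr)\le\tfrac12(\eta/2)^s. \tag{8}$$

**The walk.** Let $\lambda=1/(8\beta)$ and $r_{j+1}=r_j\sqrt{1-\lambda^2}$. The first index $J$ with $r_J\le\eta$ is $O(\beta^2\log(k/\eta))$. Start at $a=0$. In round $j<J$, stay in place with probability $1/2$. Otherwise draw $u$ by applying Lemma 13 to $W_a$, and move to $a+\lambda r_ju$.

Suppose that $i$ is relevant and $|a-\mu_i|\le r_j$. If $|a-\mu_i|<r_j/2$, then staying in place keeps the distance below $r_{j+1}$. Otherwise (8) shows that Lemma 13 applies to the direction of $\mu_i-a$. On the event of that lemma, $\langle u,\mu_i-a\rangle\ge\lambda r_j$, and so

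$$|\mu_i-a-\lambda r_ju|^2\le r_j^2-2\lambda^2r_j^2+\lambda^2r_j^2=r_{j+1}^2.$$

The walk therefore ends within $\eta$ of $\mu_i$ with probability at least

$$e^{-O(s\beta^2J)}=(k/\eta)^{-O(s\beta^4)}=(k/\eta)^{-O(tk^{1/t})}.$$

The walks use no samples. Run $(k/\eta)^{O(tk^{1/t})}$ of them independently and list their endpoints. Except with probability $1/(300k)$, every heavy mean is found. ∎

### D.3 Proof of Theorem 8

Let $f_U$ be $f$ with its means projected onto $U$. By Lemma 6, applied after scaling by $\sigma$, and by (3), we have $D(f,f_U)\le\epsilon$. The density $f_U$ is the product of a mixture on $U$ and $N(0,\sigma^2I)$ on $U^\perp$. Projections of fresh samples follow that mixture on $U$ exactly.

Two of the $k+1$ samples in Step 2 share a component, so Markov's inequality gives $\Delta\le20\sigma\sqrt k$ with probability $0.995$. Any given pair is within distance $x\sigma$ with probability at most $x$, so $\Delta\ge\sigma/(200k^2)$ with probability $0.995$. On these events the interval in Step 2 contains $\sigma$.

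Let $n=(k/\epsilon)^{O(t)}$ be the number of samples used in Step 3, and give the grid ratio $1+c\epsilon/(n\sqrt d)$. By (3), replacing $\sigma$ by the closest guess $\hat\sigma$ changes $f_U$ by at most $\epsilon/(100n)$. At a cost of $0.01$ in probability, we may treat this guess as exact for the $n$ samples. The rescaled samples then come from an identity-covariance mixture $f'$ in dimension at most $k$, and (1) supplies the views.

Move each heavy mean of $f'$ to its nearest point in the list of Lemma 7, and move the other means to arbitrary list points. This changes $f'$ by at most $3\eta$. By Lemma 2, FIT returns $g$ with $D(f',g)=O(\sqrt\eta)$. In particular, $\mathrm{opt}_k(g)=O(\sqrt\eta)$. Theorem 5 gives $D(f',\hat g)\le k^C\eta^c$, which is at most $\epsilon$ when $C_1$ is large.

The corresponding mixture in $\mathbb R^d$ is within $3\epsilon$ of $f$. Lemma 1 therefore selects a mixture within $O(\epsilon)$ of $f$. The failure probabilities sum to less than $0.1$.

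The grid has $\sqrt d\,(k/\epsilon)^{O(t)}$ points. For every guess, correct or not, Step 3 takes time $\mathrm{poly}(d)(k/\epsilon)^{O(tk^{1/t})}$. Step 1 uses $O(k^2d/\epsilon^4)$ samples, and the other steps use $(k/\epsilon)^{O(t)}+O(\epsilon^{-2}\log d)$. ∎

## E Proof of Theorem 9

Let $t=\lceil\log_2k\rceil$ and $\eta=(\epsilon/k)^{C_1}$. Choose $C_1$ large, and then $C_2$ much larger. For a point $x$, let $\rho_i(x)^2=|\mu_i-x|^2+d\sigma_i^2$. By Gaussian concentration, a sample $X$ from component $i$ satisfies

$$\bigl|\,|X-x|/\rho_i(x)-1\,\bigr|\le d^{-1/4} \tag{9}$$

except with probability $e^{-\Omega(\sqrt d)}$. We use fewer than $e^{d^{1/4}}$ samples in all, so these exceptions have negligible total probability.

**Separating the scales.** Draw a batch of $O((k/\eta)\log k)$ samples. With probability $0.99$ it contains two from every heavy component. We may assume (9) whenever $X$ is a batch point and $x$ is its mean or another batch point.

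While at least two batch points remain, take the closest pair $x,x'$ and let $\Delta=|x-x'|$. Form a ball around $x$ with radius uniform in $[2\Delta,3\Delta]$, and remove the batch points in it. Its *cell* is the ball minus all earlier balls.

Except with probability $O(kd^{-1/4})$, the radius is not within a factor $1\pm2d^{-1/4}$ of any $\rho_i(x)$. By (9), each component then has all its samples inside the ball or all outside. The component of $x$ itself is inside, since it has $\rho_i(x)\le1.5\sigma_i\sqrt d$ and $\Delta\ge0.9\sigma_i\sqrt d$. Hence, with probability $0.99$, there are at most $k$ cells, each heavy component belongs to one of them, and fresh samples in a cell come from a submixture of $f$.

Every component of a cell has $\sigma_i\sqrt d\le3\Delta$. A heavy one still had two batch points when the ball was formed, so it also has $\Delta\le2\sigma_i\sqrt d$. In units of $3\Delta/\sqrt d$, all components of the cell have $\sigma_i\le1$, and the heavy ones have $\sigma_i\ge1/6$.

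**Candidates.** Work in one cell, in these units. A cell with a heavy component receives an $\Omega(\eta/k)$ fraction of the samples, and we ignore cells that receive too few. Let $n=(k/\eta)^{O(t)}$ be the sample size in Lemma 7. Apply Lemma 6 with $\delta=\eta^2/(100kn)$ to obtain a $k$-dimensional subspace. Every heavy mean of the cell is within $\eta$ of it.

Add $N(0,I_d)$ noise to $n$ further samples from the cell. By (3), at a cost of $1/(100k)$ in probability, we may treat them as having the projected means and variances $1+\sigma_i^2\le2$. Given the component, their $d-k\ge4tk$ coordinates orthogonal to the subspace are then independent $N(0,1+\sigma_i^2)$ variables. Use these coordinates as the vectors $Z_j$ in (1), and apply Lemma 7 inside the subspace. Pair each listed mean with each standard deviation in a geometric grid of ratio $1+\eta/\sqrt d$ in $[1/6,1]$.

Return to the original units and pool the candidates from all cells. By (3), every heavy component is within $O(\eta)$ of a candidate. So some mixture $g^*$ of at most $k$ candidates is within $O(\eta)$ of $f$. FIT returns a mixture $g$ of candidates within $O(\sqrt\eta)$ of $f$. All candidate means lie in a known subspace $U$ of dimension $m\le k^2$.

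**Reduction.** Let $\nu=(d-m)/2$ and

$$T=\sqrt\nu\,\ln\frac{|P_{U^\perp}X|^2}{2\nu}.$$

Under every candidate, the direction of $P_{U^\perp}X$ is uniform and independent of $(P_UX,T)$. Passing from $X$ to this pair therefore preserves $\ell_1$ distances between mixtures of candidates.

Under the candidate $N(\mu,\sigma^2I_d)$, the variable $T$ is independent of $P_UX$. With $u=2\sqrt\nu\ln\sigma$, the density of $T-u$ at $y$ is proportional to

$$\exp\bigl(-\nu(e^{y/\sqrt\nu}-1-y/\sqrt\nu)\bigr).$$

For $|y|\le\sqrt\nu$, the exponent equals $-y^2/2+O(|y|^3/\sqrt\nu)$ and is at most $-cy^2$. For larger $|y|$ it is at most $-c|y|\sqrt\nu$. Hence $T$ is within $O(d^{-1/2})$ of $N(u,1)$ in $\ell_1$.

Partition the line into randomly shifted intervals of length $d^{1/4}$. Delete from $g$ and $g^*$ the candidates whose value $u$ is within $d^{1/8}$ of an endpoint, and renormalize. With probability $0.99$ this changes each mixture by $O(d^{-1/8})$.

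For real $y$, let $\bar\sigma(y)=e^{y_0/(2\sqrt\nu)}$, where $y_0$ is the left endpoint of the interval containing $y$. Apply the bijection

$$(P_UX,\,T)\mapsto\bigl(P_UX/\bar\sigma(T),\,T\bigr),$$

which also preserves $\ell_1$ distances. Under a remaining candidate, $\bar\sigma(T)=\bar\sigma(u)$ except with probability $O(d^{-1/2})$, and $\sigma/\bar\sigma(u)=1+O(d^{-1/4})$. By (3), the image of this candidate is within $O(kd^{-1/4})$ of $\phi_b$, where $b=(\mu/\bar\sigma(u),\,u)\in\mathbb R^{m+1}$.

Thus replacing each remaining candidate by its $\phi_b$ changes the distance between any two of their mixtures by at most $O(kd^{-1/4})\le\eta$. After this replacement, $g$ is an identity-covariance mixture in dimension at most $k^2+1$, and $g^*$ shows that its $\mathrm{opt}_k$ is $O(\sqrt\eta)$. REDUCE selects and reweights at most $k$ of its components. Give the same weights to the corresponding candidates in $\mathbb R^d$. By Theorem 5, the result is within $k^C\eta^c\le\epsilon$ of $f$.

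The failure probabilities sum to less than $0.1$. The applications of Lemma 6 use $d\,(k/\epsilon)^{O(\log k)}$ samples, and this bound also covers the other steps. The time is polynomial in the number of samples and the number of candidates, which is at most $\sqrt d\,(k/\epsilon)^{O(\log k)}$. ∎
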